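# Learning Curves for Mutual Information Maximization with a Spare Output Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker and Hinton's mutual information maximization is analyzed for two perceptrons with $K$ output classes. They are trained on $\alpha N$ pairs of $N$-dimensional Gaussian signals, a small fraction $\epsilon$ of which are coupled through teachers with $K_0$ classes. We study global maximizers, keep $K$ and the teachers' biases fixed, and take $N\to\infty$ first. For independent signals and large $\alpha$, the maximal empirical information is asymptotically $(\ln\ln\alpha)/\alpha$ if $K=2$ and $2(\ln\alpha)/\alpha$ if $K\ge3$. Collecting this spurious information uses up one class. So, for $\epsilon\to0$, students with the correct number of classes recover the full information only beyond the sharp threshold $\alpha\simeq8\epsilon^{-2}\ln(1/\epsilon)$, or $2\epsilon^{-2}\ln\ln(1/\epsilon)$ for two classes. Students with at least one class too many recover it as soon as $\alpha\gg\epsilon^{-2}$, which is the optimal order. The proofs do not use replicas.

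## I. Introduction

A procedure which sorts unlabeled data into classes usually has to be told how many classes to use. This holds in particular for the proposal of Becker and Hinton [1], where two networks $\sigma_1,\sigma_2$ see dependent signals $X_1,X_2$ and are trained to maximize the mutual information of their outputs. With too few classes some of the dependence is lost, and with too many the networks have more freedom to fit accidents of the training set. It thus seems obvious that one should use the true number of classes whenever it is known.

This view is supported by Urbanczik's replica symmetric calculation for perceptrons [2]. He found that the information which can be extracted from independent signals decays slowly with the number of examples, and he expected further classes to slow learning down. He also noticed that the two biases of a three-class perceptron can merge while the class between them stays populated. For the information bottleneck, Still and Bialek [3] likewise argued that sampling errors limit the useful number of clusters.

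On the other hand, surplus capacity is sometimes helpful. Ji, Henriques and Vedaldi [4] report gains from an auxiliary output with too many classes, and Buhai et al. [5] observe extra latent variables absorbing noise in the data. Overparameterization can also remove bad local maxima [6] and let linear regression interpolate noise harmlessly [7]. These findings leave open a basic statistical question. *If the model is correct and the global maximum is found, is the true number of classes the choice which needs the fewest examples?*

The answer depends on how much information perceptrons can extract from pure noise. For a single adjustable threshold this is the problem of maximally selected chi square statistics [8]. In high dimensions, Bickel, Kur and Nadler [9] and Montanari and Zhou [10] studied the distributions obtainable by projecting one Gaussian cloud. The latter give entropy bounds from above and second moment bounds from below, which in general differ by constant or logarithmic factors. Counting arguments of Vapnik–Chervonenkis type bound the spurious information by a multiple of $(\ln\alpha)/\alpha$. For the present question such precision is not enough, because the logarithms in the upper and lower bounds have to cancel exactly.

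We first introduce a weakly dependent version of the data model of [2] and collect some of its general properties. We then determine the spurious information in the thermodynamic limit. From this the learning curves follow, and for weak dependence they answer the question in the negative: one spare class saves an unbounded factor in the number of examples. The two longer proofs are given in the appendix.

## II. General Characteristics

The teachers have unit weight vectors $B_i\in\mathbb R^N$ and common finite biases $\kappa^1<\dots<\kappa^{K_0-1}$, with $K_0\ge2$. Their outputs are

$$\tau_i(x)=\sum_{k=1}^{K_0-1}\Theta(B_i^Tx-\kappa^k),\tag{1}$$

where $\Theta(y)$ is $1$ for $y>0$ and $0$ otherwise. Let $p(x)$ be the standard Gaussian density and $z_k$ the probability of output $k$. The signals have the joint density

$$p(x_1,x_2)=(1+\epsilon h)\,p(x_1)p(x_2),\qquad h=\frac{\delta_{\tau_1(x_1),\tau_2(x_2)}}{z_{\tau_1(x_1)}}-1 .\tag{2}$$

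For $\epsilon=1$ this is the model of [2], and $\epsilon=0$ is the random map problem considered there. In between, a pair is drawn from the former with probability $\epsilon$ and is otherwise independent.

The students $\sigma_i$ have the form (1), with unit weight vectors $J_i$ and $K-1\ge1$ arbitrary biases each. Biases may coincide, so students with fewer classes are included. For a pair $\sigma=(\sigma_1,\sigma_2)$, let $p_{uv}$ be the probability of the outputs $(u,v)$, and let $\hat p_{uv}$ be their frequency on $m=\lfloor\alpha N\rfloor$ independent examples. The mutual informations of these two tables, in natural units, are $I(\sigma)$ and $\hat I(\sigma)$. A *maximizer* is any pair which maximizes $\hat I$.

Throughout, $0\le\epsilon\le\epsilon_0$ and $\alpha\ge\alpha_0$. The positive constants $\epsilon_0,\alpha_0,C$ depend only on $K$ and the teachers' biases, unless a subscript shows a further dependence. The value of $C$ may change from line to line. "With high probability" refers to $N\to\infty$ at fixed $\alpha$ and $\epsilon$. We set

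$$a=\tfrac12\alpha\epsilon^2,\qquad \Delta=1+\epsilon\sqrt\alpha,\qquad I_*=I(X_1;X_2).$$

Further, $\gamma$ is the standard Gaussian measure on the line, $H(t)=\gamma((t,\infty))$, and $D$ is the KL-divergence. We shall repeatedly use the variational inequality

$$D(P\|Q)\ge E_Pg-\ln E_Qe^g .\tag{3}$$

For weak dependence, mutual information just counts classes. Write $p_i(k|u)$ for the probability that $\tau_i=k$ given $\sigma_i=u$, omitting empty classes. Then

$$p_{uv}=p_{u\cdot}p_{\cdot v}(1+\epsilon h_{uv}),\qquad 1+h_{uv}=\sum_k\frac{p_1(k|u)p_2(k|v)}{z_k}.\tag{4}$$

Hence $I(\sigma)=\sum p_{u\cdot}p_{\cdot v}\Psi(\epsilon h_{uv})$, where $\Psi(t)=(1+t)\ln(1+t)-t=t^2/2+O(t^3)$. For $\epsilon>0$ we define the effective number of classes by

$$K_{\rm eff}(\sigma)=1+\frac{2I(\sigma)}{\epsilon^2}=\sum_{u,v}p_{u\cdot}p_{\cdot v}(1+h_{uv})^2+O(\epsilon).$$

Applying Jensen's inequality to the average over $p_2(k|v)$ in (4) gives

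$$K_{\rm eff}\le\sum_{u,k}\frac{p_{u\cdot}\,p_1(k|u)^2}{z_k}+O(\epsilon)\le\sum_u\min(1,Cp_{u\cdot})+O(\epsilon),\tag{5}$$

and the same holds for the second student. So a class contributes at most one unit, and a rare class almost nothing.

For $n\le K_0$, consider the *truncated teachers* which keep only the first $n-1$ biases, and call their mutual information $I_n$. They have $1+h_{uv}=\delta_{uv}/p_{u\cdot}$, so

$$\alpha I_n=a\,(n-1+O(\epsilon)),\qquad I_{K_0}=I_* .\tag{6}$$

Next we compare frequencies with probabilities. Over a family of sets of VC dimension $d$, the expected largest deviation is at most $C\sqrt{d/m}$ [11, Theorem 8.3.23]. By the bounded differences inequality, the deviation concentrates at its mean. Our cells are intersections of boundedly many half spaces in $\mathbb R^{2N}$, so $d\le CN$. With high probability we thus have

$$|\hat p_{uv}-p_{uv}|\le C/\sqrt\alpha\quad\text{for all }\sigma,u,v.\tag{7}$$

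The same holds for the refined outputs $\tilde\sigma_i=(\sigma_i,\tau_i)$. In particular,

$$\sum_{u,v}\hat p_{uv}\ln(1+\epsilon h_{uv})=I(\sigma)+O(\epsilon/\sqrt\alpha).\tag{8}$$

Call a pair *$\zeta$-balanced* if each of its $2K$ classes has probability at least $\zeta$. At the table of such a pair, the gradient of the mutual information along the simplex is $\ln(1+\epsilon h_{uv})=O(\epsilon)$, and the second derivatives nearby are bounded in terms of $\zeta$. Taylor's formula and (7) yield

$$\alpha\,|\hat I(\sigma)-I(\sigma)|\le C_\zeta\Delta\quad\text{for all }\zeta\text{-balanced }\sigma.\tag{9}$$

Here $\hat p$ may be replaced by any probability table within $C/\sqrt\alpha$ of $p$. So substantial overfitting requires a rare class.

Finally, the log-likelihood ratio of the training set against the random map problem is a sum of $m$ bounded independent terms of mean $I_*$. For any event $\mathcal E$, therefore,

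$$\mathrm{Prob}_\epsilon[\mathcal E]\le e^{N(\alpha I_*+1)}\,\mathrm{Prob}_0[\mathcal E]+o(1).\tag{10}$$

## III. Statistical Physics

The gain to be had from a rare class is as follows.

**Theorem 1.** *Let $0\le\epsilon\le\epsilon_0$ and $\alpha\ge\alpha_0$. If $K\ge3$ and $n=\min(K-1,K_0)$, then with high probability*

$$\alpha\hat I(\sigma)\le\alpha I(\sigma)+2\ln\alpha+C\Delta\quad\text{for all }\sigma,\tag{11}$$

$$\max_\sigma\alpha\hat I(\sigma)\ge\alpha I_n+2\ln\alpha-C\Delta .\tag{12}$$

*If $K=2$ and $\delta>0$, then with high probability*

$$\alpha\hat I(\sigma)\le\alpha I(\sigma)+(1+\delta)\ln\ln\alpha+C_\delta\Delta\quad\text{for all }\sigma,\tag{13}$$

$$\max_\sigma\alpha\hat I(\sigma)\ge\ln\ln\alpha-C .\tag{14}$$

Both lower bounds rest on one construction. The students have $2N$ weights between them, and they use these to place about $2N$ examples in a rare class of both students at once.

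Fix $0<\rho\le1$ and consider the weight vectors

$$J_i=\sqrt{1-\rho^2}\,B_i+\rho\,U_i,$$

where $U_i$ is a unit vector orthogonal to $B_i$. Under (2), the components of $X_1$ and $X_2$ orthogonal to the teachers are standard Gaussian, and independent of each other and of the teacher fields.

Let $A$ be an interval with $\gamma(A)=s/\alpha$, and let $S_i$ be the indicator of $J_i^TX_i\in A$. The probability $\pi_0$ that $S_1=S_2=1$ does not depend on $U=(U_1,U_2)$. For a second choice $U'$ with overlaps $q_i=U_i^TU_i'$, let $\pi(q)$ be the probability that all four indicators equal one. Set

$$\ell(q)=\frac{2\pi(q)}{\alpha\pi_0^2},\qquad x(q)=\big[(1-q_1^2)(1-q_2^2)\big]^{-1/4}.$$

**Lemma 1.** *Assume $s\ge1$ and $\alpha\pi_0\le\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. Assume also that, for all $q\in(-1,1)^2$,*

$$\ell\le\eta\ \text{ if }x\le2,\qquad \ell\le x/2\ \text{ if }x>2 .\tag{15}$$

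*Then with high probability there is a $U$ for which each $S_i$ equals one on at most $5sN$ examples and*

$$\alpha\hat I(S_1;S_2)\ge(2-C\sqrt\eta)\ln(\alpha/s^2)-C .$$

The proof, a second moment calculation for a Gardner volume, is in Appendix A.

With two classes, the rare class has to be a tail. Take $\rho=1$ and $A=(\lambda,\infty)$, where $\lambda$ is the large root of $\alpha\lambda H(\lambda)^2=4$. Then $\lambda^2\sim\ln\alpha$, $\alpha\pi_0=4/\lambda$ and $\alpha/s^2=\lambda/4$.

Two standard Gaussians with correlation $q_i$ can both exceed $\lambda$ only if their sum exceeds $2\lambda$. Since $e^{t^2/2}H(t)$ decreases, this has probability

$$H\big(\lambda\sqrt{2/(1+q_i)}\big)\le H(\lambda)\,e^{-\lambda^2(1-q_i^2)/8}.$$

As $\sum_i(1-q_i^2)\ge2/x^2$, we obtain $\ell\le\frac\lambda2e^{-\lambda^2/(4x^2)}$. This is at most $x/2$, because $te^{-t^2/4}\le1$. For $x\le2$ and large $\lambda$ it is at most $4/\lambda$. So Lemma 1 applies with $\eta=4/\lambda$ and gives $\alpha\hat I\ge2\ln\lambda-C$, which is (14). The entropy $\ln\lambda$ per weight of a strongly biased perceptron also appears in the capacity at large negative margin, found by Montanari, Zhong and Zhou [12].

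With three or more classes, the rare class can be a thin slab, as the merging biases in [2] suggest. The point is that the slab can be inserted at a boundary of the teacher. In proving (12) we may assume $\Delta\le\ln\alpha$, since otherwise the truncated teachers already suffice. Take

$$\rho=1/\Delta,\qquad A=(\kappa^1,\kappa^1+w],\qquad w=\frac{M}{\alpha\rho},$$

with a large constant $M$. Then $s$ is of order $M\Delta$ and $\pi_0$ is of order $w^2$.

Given all $B_i^TX_i$ and $U_i^TX_i$, the two fields $J_i'^TX_i$ are independent Gaussians with standard deviations $\rho\sqrt{1-q_i^2}$. Hence $\pi(q)/\pi_0\le(wx/\rho)^2$. Being a probability, this ratio is then also at most $wx/\rho$. So, with $C$ independent of $M$,

$$\ell\le C\min\Big(\frac{x^2}{\alpha\rho^2},\ \frac xM\Big).$$

Once $M$ is fixed large enough, Lemma 1 applies with $\eta=C\Delta^2/\alpha$. As $\sqrt\eta\ln\alpha$ is bounded, we obtain weight vectors with

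$$\alpha\hat I(S_1;S_2)\ge2\ln\alpha-4\ln\Delta-C.\tag{16}$$

Let $\sigma^\circ$ have these weight vectors and the biases $\kappa^1,\dots,\kappa^{n-1}$. It has the same class probabilities as the truncated teachers and differs from them with probability $O(\rho)$. So its $h_{uv}$ differ from theirs by $O(\rho)$. Since $\Psi'(t)=O(t)$,

$$\alpha I(\sigma^\circ)\ge\alpha I_n-C\alpha\epsilon^2\rho\ge\alpha I_n-C\Delta.\tag{17}$$

Now add the bias $\kappa^1+w$. This gives a pair $\sigma$ with $n+1\le K$ classes, and $S_i$ is a function of $\sigma_i$. By the chain rule,

$$\hat I(\sigma)\ge\hat I(S_1;S_2)+\hat I(\sigma_1;\sigma_2\,|\,S_1,S_2).$$

All but a fraction $O(s/\alpha)\le\alpha^{-1/2}$ of the examples have $S_1=S_2=0$. On these, $\sigma$ and $\sigma^\circ$ agree up to relabeling, so their table is within $C/\sqrt\alpha$ of the true table of $\sigma^\circ$. By (9) for $n$ classes, the conditional information is at least $I(\sigma^\circ)-C\Delta/\alpha$. Together with (16) and (17) this proves (12).

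We turn to (11), starting with $\epsilon=0$. Given the two unordered sets of inputs, their pairing is a uniform permutation. For fixed labelings of the two sets, a table of counts $m_{uv}$ has probability

$$\frac{\prod_um_{u\cdot}!\,\prod_vm_{\cdot v}!}{m!\,\prod_{uv}m_{uv}!}\le(m+1)^Ce^{-m\hat I},$$

by the usual estimates for multinomial coefficients [13]. There are at most $(m+1)^C$ tables.

The labeling by a refined student $\tilde\sigma_i=(\sigma_i,\tau_i)$ is determined by the signs of $(K-1)m$ linear functions of its $N+K-1$ parameters. By Sauer's lemma there are at most $(eK\alpha)^{N+K}$ such labelings for each $i$. A union bound, followed by (10), shows that for all $\epsilon\le\epsilon_0$, with high probability,

$$\alpha\hat I(\tilde\sigma)\le\alpha I_*+2\ln\alpha+C\quad\text{for all }\sigma.\tag{18}$$

It remains to subtract the information which the students miss. The chain rule, and (3) with $g=\ln(1+\epsilon h)$, give

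$$\begin{aligned}\hat I(\tilde\sigma)-\hat I(\sigma)&=\sum_{u,v}\hat p_{uv}\,D\big(\hat p(\cdot,\cdot|u,v)\,\big\|\,\hat p_1(\cdot|u)\hat p_2(\cdot|v)\big)\\&\ge\frac1m\sum_{\mu=1}^m\ln(1+\epsilon h^\mu)-\sum_{u,v}\hat p_{uv}\ln(1+\epsilon\hat h_{uv}).\end{aligned}$$

Here $h^\mu$ is the value of $h$ on example $\mu$, and $\hat h_{uv}$ is defined by (4) with empirical conditional probabilities. The first term on the last line converges to $I_*$.

For the second term, (7) gives $\hat p_{u\cdot}|\hat p_1(k|u)-p_1(k|u)|\le C/\sqrt\alpha$, and likewise for the other student. Hence $\sum\hat p_{uv}|\hat h_{uv}-h_{uv}|\le C/\sqrt\alpha$. By (8) the second sum is then $I(\sigma)+O(\epsilon/\sqrt\alpha)$. Inserting this into (18) proves (11).

For two classes such counting is much too crude. The bound (13) is proved in Appendix B.

## IV. Learning Curves

It is convenient to set

$$L_2(\alpha)=\ln\ln\alpha,\qquad L_K(\alpha)=2\ln\alpha\quad(K\ge3).$$

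Consider first the random map problem. Here $I(\sigma)=0$ and $\Delta=1$, so for large $\alpha$ Theorem 1 gives, with high probability,

$$\max_\sigma\hat I(\sigma)=\begin{cases}(1+o(1))\,\dfrac{\ln\ln\alpha}{\alpha},&K=2,\\[3mm] \dfrac{2\ln\alpha+O(1)}{\alpha},&K\ge3.\end{cases}\tag{19}$$

By (9), balanced pairs reach only $C_\zeta/\alpha$. So every maximizer has a class whose probability vanishes as $\alpha\to\infty$. In particular, the zero-bias solution found in [2] for $K=2$ at moderate $\alpha$ cannot describe the maximizers at large $\alpha$.

Note also that the leading term in (19) stops growing at $K=3$. Once one class has been spent on the noise, a second one gains only $O(1/\alpha)$. The remaining classes are then free to follow the teachers.

**Theorem 2.** *Let $K>K_0$, $0<\epsilon\le\epsilon_0$ and $\alpha\ge\alpha_0$. With high probability every maximizer satisfies*

$$\frac{I(\sigma)}{I_*}\ge1-\frac{C}{\epsilon\sqrt\alpha}.$$

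*Proof.* For any $K\ge3$, the logarithms in (11) and (12) cancel. Every maximizer therefore obeys

$$I(\sigma)\ge I_{\min(K-1,K_0)}-C\Delta/\alpha .\tag{20}$$

For $K>K_0$ the first term is $I_*$, which is of order $\epsilon^2$. This gives the claim if $\epsilon\sqrt\alpha\ge1$, and otherwise the claim is trivial. ∎

Without a spare class, the noise competes with the teachers for the last class. The noise offers $L_K/\alpha$ and the teachers offer $a/\alpha$.

**Theorem 3.** *Let $2\le K\le K_0$ and fix $0<\delta<1$. Let $\epsilon\to0$, with $\alpha=\alpha(\epsilon)$ such that $a=\alpha\epsilon^2/2\to\infty$. With high probability every maximizer satisfies*

$$K_{\rm eff}(\sigma)=\begin{cases}K-1+o(1)&\text{if }a\le(1-\delta)L_K(\alpha),\\ K+o(1)&\text{if }a\ge(1+\delta)L_K(\alpha).\end{cases}$$

*Here $o(1)$ refers to $\epsilon\to0$, taken after $N\to\infty$.*

*Proof.* We have $\Delta=o(a)$. Fix a small $\zeta>0$. By (9) and (5), a $\zeta$-balanced pair has

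$$\alpha\hat I=a(K_{\rm eff}-1)+o(a)\le a(K-1)+o(a).\tag{21}$$

By (5), any other pair has

$$K_{\rm eff}\le K-1+C\zeta+o(1).\tag{22}$$

In the first case, (12) or (14) shows that the maximum of $\alpha\hat I$ is at least $a(K-2)+L_K-o(a)$. This exceeds (21), so every maximizer obeys (22). As $\zeta$ is arbitrary, $K_{\rm eff}\le K-1+o(1)$. The reverse inequality follows from (20) and (6) if $K\ge3$, and is trivial if $K=2$.

In the second case, the truncated teachers with $K$ classes achieve $a(K-1)-o(a)$. By (22) and (11) or (13), an unbalanced pair achieves at most

$$a\Big(K-2+C\zeta+\frac{1+\delta/2}{1+\delta}\Big)+o(a).$$

This is less if $\zeta$ is small enough. So every maximizer is balanced, and (21) gives $K_{\rm eff}=K+o(1)$. ∎

For the correct choice $K=K_0$, the ratio $I(\sigma)/I_*$ thus has a plateau at $(K_0-2)/(K_0-1)$. It steps up to $1$ at

$$\alpha_c\simeq\begin{cases}2\epsilon^{-2}\ln\ln(1/\epsilon),&K_0=2,\\ 8\epsilon^{-2}\ln(1/\epsilon),&K_0\ge3,\end{cases}\tag{23}$$

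whatever the teachers' biases. The contrast is strongest for two-class teachers. When $\epsilon^{-2}\ll\alpha\le(1-\delta)\alpha_c$, two-class students capture a vanishing fraction of the information, whereas three-class students capture all but a vanishing fraction.

No rule for choosing the students improves on the order $\epsilon^{-2}$ in Theorem 2. To see this, draw the $B_i$ uniformly from the sphere. At $\epsilon=0$ the data are independent of $B_1$, so $|J_1^TB_1|\ge R$ has probability at most $2\sqrt N(1-R^2)^{(N-3)/2}$. By (10), any rule then has, with high probability,

$$1-(J_1^TB_1)^2\ge e^{-2\alpha I_*-3}.$$

The first sum in (5) is at most

$$K_0-\sum_kz_k^{-1}\,E\,\mathrm{Var}\big(\delta_{\tau_1,k}\,\big|\,J_1^TX_1\big).$$

The subtracted term is a positive continuous function of the overlap on $(-1,1)$. So if $\alpha\epsilon^2$ stays bounded as $\epsilon\to0$, then $I(\sigma)/I_*$ stays bounded away from $1$.

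## V. Conclusion

For perceptrons on weakly dependent Gaussian signals, the true number of classes is not the choice which needs the fewest examples. A rare class shared by about $2N$ examples yields a logarithmic amount of spurious information, and below the threshold (23) the maximizer gives up a true class for such a gain. With a spare class, nearly the same gain is available close to the teachers, so it no longer draws the students away from them.

A lower limit on the class probabilities would also remove the logarithm, by (9). But it has to be chosen below the smallest $z_k$, whereas the spare class needs no constraint and only an upper bound on $K_0$.

The analysis has several limitations. It concerns global maximizers, and we do not know whether an efficient algorithm can find the pairs of Lemma 1. The constants depend on $K$, so nothing is claimed for a number of classes which grows with $N$ or $\alpha$. The step in Theorem 3 is sharp as $\epsilon\to0$, but we have not shown a discontinuity at fixed $\epsilon$. Finally, logarithms grow slowly, and the results do not contradict the slow convergence found in [2] for strong dependence and moderate $\alpha$.

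## Appendix

### A. Proof of Lemma 1

We use Frieze's device [14] of amplifying a weak second moment bound by concentration. Let $m_i$ be the number of examples with $S_i=1$, and $m_{12}$ the number with $S_1=S_2=1$. Put $k=2N-8$. Let $Z$ be the uniform measure of the set of $U$ for which $m_{12}=k$ and $m_1,m_2\le4sN$.

Fix $U$ and condition on $m_{12}=k$. Then $m_i-k$ is binomial with mean at most $sN$, so the constraints on the $m_i$ hold with probability tending to one. Thus

$$EZ=(1-o(1))\binom mk\pi_0^k(1-\pi_0)^{m-k}.$$

For the second moment, sum over the two $k$-sets of examples counted by $m_{12}$ at $U$ and at $U'$, and drop all other constraints. Two uniform $k$-sets share exactly $j$ elements with probability at most $\binom kj(k/m)^j$, and $k/m\le2/\alpha$. Hence

$$EZ^2\le\binom mk^2\pi_0^{2k}\,\big\langle(1+\ell(q))^k\big\rangle_q .$$

By (15), $1+\ell\le e^\eta x$. The overlaps are independent with densities $c_N(1-q_i^2)^{(N-4)/2}$, where $c_N\le\sqrt N$. Our choice of $k$ makes $x^k$ cancel both powers, so $\langle x^k\rangle_q\le4N$. Also $(1-\pi_0)^{-2m}\le e^{4\eta N}$. For large $N$ we conclude that

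$$\mathrm{Prob}[Z>0]\ge\frac{(EZ)^2}{EZ^2}\ge e^{-7\eta N}.\tag{A1}$$

We now need the following result [15, Corollary 3]. Let $F$ be a function of independent variables, and let $F^\mu$ arise by resampling the $\mu$-th variable. Suppose that always $\sum_\mu E'(F-F^\mu)_+^2\le V$, where $E'$ averages over the resampling. Then $\mathrm{Prob}[F>EF+t]\le e^{-t^2/(4V)}$ for $t>0$. The Efron–Stein inequality also gives $\mathrm{Var}\,F\le V$.

Apply this to

$$F=\max_U\Big\{\min(m_{12},k)-\frac1s\sum_i(m_i-4sN)_+\Big\}.$$

Keep a maximizing $U$ and resample one example. The first term can drop, by one, only if $m_{12}\le k$ and the example is counted in $m_{12}$. There are at most $k$ such examples. The penalty grows by at most $(S_1+S_2)/s$, evaluated on the new example, and the square of this has mean at most $4/(s\alpha)$. The sum is thus at most $2k+8m/(s\alpha)$, and we may take $V=12N$.

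Since $Z>0$ implies $F=k$, (A1) forces $EF\ge k-C\sqrt\eta N$. By the variance bound, with high probability $F\ge(2-C\sqrt\eta)N\ge N$. A maximizing $U$ then has $m_{12}\ge(2-C\sqrt\eta)N$ and $m_i\le5sN$.

The mutual information is a sum over cells of the nonnegative terms $t\ln(t/t')-t+t'$, where $t$ is the frequency and $t'$ the product of the marginals. Keeping a single cell gives

$$\alpha\hat I(S_1;S_2)\ge\frac{\alpha m_{12}}m\ln\frac{m\,m_{12}}{e\,m_1m_2}\ge(2-C\sqrt\eta)\ln\frac{\alpha}{70s^2}.$$

The last logarithm is positive because $s^2/\alpha\le2\alpha\pi_0\le2\eta_0$. ∎

### B. Proof of Eq. (13)

We compare a sharp threshold with noisy ones, in the spirit of the "less noisy" ordering of channels [16]. The noisy thresholds are then controlled by the PAC-Bayesian argument [17,18]. Using that argument on a sequence of scales goes back to [19].

Fix $\Lambda\ge1$, a bias $|\lambda|\le\Lambda$ and a small $c>0$. Put $\theta_k=c\,4^{-k}/\Lambda$ and $r=c^{-1/4}$. With independent standard Gaussians $G,G'$, define the following channels acting on a field $y$.

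- $V$ reports $\Theta(y-\lambda)$.
- $V_0$ reports which of the four intervals cut out by $\lambda$ and $\lambda\pm r\theta_0$ contains $y+\theta_0G$.
- $V_k$, for $k\ge1$, reports the two bits $\Theta(y+\theta_{k-1}G-\lambda)$ and $\Theta(y+\theta_kG'-\lambda)$.

**Lemma 2.** *For $0<\delta<1$ let $\beta_0=1+\delta$ and $\beta_k=\delta2^{-k}$ for $k\ge1$. There is a $c$, depending only on $\delta$, such that*

$$D(VP\|VQ)\le\sum_{k=0}^n\beta_k\,D(V_kP\|V_kQ)+2\cdot16^{-n}$$

*for all $n\ge1$ and all probability measures $P,Q$ on $\mathbb R$ with $\gamma/2\le Q\le2\gamma$.*

*Proof.* Write $d$ for the left side and $D_k$ for the divergences on the right. Of the two half lines distinguished by $V$, let $A$ be one with $\hat b=P(A)\ge b=Q(A)$. Put $v=\min(b,1-b)$ and $\hat b=b+\xi v$. Then

$$d=\int_b^{\hat b}\frac{\hat b-t}{t(1-t)}\,dt,\qquad d\le\frac{(\hat b-b)^2}{b(1-b)}\le2\xi^2v.\tag{B1}$$

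Suppose the lemma fails. Then

$$\xi>4^{-n},\qquad D_0<\frac d{1+\delta},\qquad D_k<\frac{2^{k+1}\xi^2v}\delta\quad(1\le k\le n).\tag{B2}$$

In this proof $o(1)$ refers to $c\to0$, uniformly in everything except $\delta$. We shall derive $D_0\ge(1-o(1))d$, contradicting (B2).

Let $H_k(y)=H(|y-\lambda|/\theta_k)$, and let $f_k(y)$ be the probability that the two bits of $V_k$ disagree. Then $H_k\le H_{k-1}\le f_k\le2H_{k-1}$. The Gaussian density at $\lambda$ is at most $2\Lambda H(|\lambda|)\le4\Lambda v$. So the density of $Q$ at $\lambda+t$ is at most $8\Lambda v\,e^{\Lambda|t|}$. With $H(t)\le e^{-t}$ for $t\ge0$, this gives

$$E_Qf_k\le Cc\,4^{-k}v.\tag{B3}$$

Let $g$ be a function of the two bits which is bounded by one in modulus and vanishes when they agree. Apply (3) to $tg$ with $|t|\le1$, use $e^u\le1+u+u^2$ for $|u|\le1$, and optimize over $t$. The result is

$$|E_Pg-E_Qg|\le2\sqrt{D_kE_Qf_k}+2D_k\le C_\delta\big(\sqrt{c2^{-k}}+2^k\xi\big)\,\xi v.\tag{B4}$$

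*First let $\xi\le\sqrt c$.* Choose $j$ with $4^{-j}<\xi\le4^{1-j}$, so that $1\le j\le n$. Since $2^j\xi\le2c^{1/4}$, the right sides of (B4) for $k\le j$ sum to $o(\xi v)$.

Let $e_k$ be the probability of $y+\theta_kG\in A$ under $P$ minus that under $Q$. Each $|e_k-e_{k-1}|$ is bounded by (B4), so $e_0=e_j+o(\xi v)$. By (B3) and (B4),

$$|e_j-\xi v|\le E_Pf_j+E_Qf_j=o(\xi v).$$

Thus $e_0=(1+o(1))\xi v$. By (B3), the event $y+\theta_0G\in A$ has $Q$-probability $b+o(v)$. The integral formula in (B1) shows that both its binary divergence and $d$ equal $(1+o(1))(\xi v)^2/(2b(1-b))$. The event is determined by the output of $V_0$, so $D_0\ge(1-o(1))d$.

*Now let $\xi>\sqrt c$.* Extend $A$ by the length $r\theta_0$ to a half line $A^+$. Let $\hat b'$ and $b'$ be the probabilities of $y+\theta_0G\in A^+$ under $P$ and $Q$. The bound on the density of $Q$ gives $b'\le b+Cc^{3/4}v$. From $H(r+t)\le e^{-r^2/2}H(t)$ we get

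$$\hat b-\hat b'\le e^{-r^2/2}\int_AH_0\,dP.$$

If $b\le1/2$, the integral is at most $\hat b=(1+\xi)v$. If $b>1/2$, then $\xi\le1$, and the integral is at most $E_Pf_1\le C_\delta v$ by (B3) and (B4). Put $v'=\min(\xi,1)v$. In both cases there is an $\omega=o(1)$ with

$$b'\le b+\omega v',\qquad\hat b'\ge\hat b-\omega^2\xi v.$$

Data processing and the integral formula now give

$$D_0\ge(1-\omega)\int_{b+\omega v'}^{\hat b-\omega\xi v}\frac{\hat b-t}{t(1-t)}\,dt.$$

The integrand decreases in $t$, so the omitted right end carries at most $\omega d$. On $[b,b+v'/2]$ the integrand is at least a third of its value at $b$, so the omitted left end carries at most $6\omega d$. Again $D_0\ge(1-o(1))d$. ∎

Lemma 2 remains true if a further discrete variable is appended to every output, provided each conditional law of $y$ under $Q$ lies between $\gamma/2$ and $2\gamma$. This follows by applying it conditionally and using the chain rule, since $\sum\beta_k\ge1$.

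Take a student pair with $|\lambda_1|,|\lambda_2|\le\Lambda$. Let $P$ and $Q$ be the empirical and the true law of its two fields. The density of $Q$ relative to $\gamma\otimes\gamma$ is $1+O(\epsilon)$, so the condition holds for small $\epsilon_0$. Applying the lemma to one field after the other, we obtain

$$D(\hat p\|p)\le\sum_{j,k=0}^n\beta_j\beta_kD_{jk}+8\cdot16^{-n}.\tag{B5}$$

Here $D_{jk}$ is the divergence after sending the first field through $V_j$ and the second through $V_k$. We choose $\Lambda^2=10\ln\alpha$ and $n=\lceil\ln\alpha\rceil$.

To bound $D_{jk}$ uniformly, replace each of the at most four noisy fields $y_i+\theta G$ by a field $W^TX_i$ with its own weight vector $W$. For fixed vectors and biases this gives an empirical table $\hat p_W$ and a true table $p_W$, each with 16 cells. By the method of types [13],

$$E\,e^{mD(\hat p_W\|p_W)}\le(m+1)^{16}.$$

Let $\nu_0$ be the law under which the vectors are independent centered Gaussians with covariances $(1+\theta^2)\mathbb 1/N$. Restrict the biases to multiples of $1/N$ in $[-\Lambda,\Lambda]$. By Markov's inequality and a union bound, with high probability the $\nu_0$-average of $e^{mD(\hat p_W\|p_W)}$ is at most $N^{20}$ for all these biases and all $j,k\le n$. Then (3) and the convexity of $D$ give, for every law $\nu$ of the vectors,

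$$m\,D\big(\langle\hat p_W\rangle_\nu\,\big\|\,\langle p_W\rangle_\nu\big)\le D(\nu\|\nu_0)+20\ln N .$$

Under $\nu$, let the vectors be independent Gaussians with means $J_i$ and covariances $\theta^2\mathbb 1/N$. Each contributes $\frac N2\ln(1+\theta^{-2})$ to $D(\nu\|\nu_0)$.

Given $X_i$, the field $W^TX_i$ is then $J_i^TX_i$ plus Gaussian noise of variance $\theta^2|X_i|^2/N$. The ratio $|X_i|^2/N$ tends to one in probability, uniformly over the training set. So the averaged tables differ by $o(1)$, as $N\to\infty$, from those defining $D_{jk}$. This is uniform in the students, and remains so when their biases are rounded to the grid. The entries of the true table are bounded below independently of $N$, so the divergence also changes by $o(1)$. Therefore

$$\alpha D_{jk}\le s_j+s_k+o(1),\qquad s_0=\ln\Lambda+C_\delta,\qquad s_k=2\ln\Lambda+C_\delta k\quad(k\ge1).$$

Inserting this into (B5) gives $\alpha D(\hat p\|p)\le2(1+2\delta)(1+3\delta)\ln\Lambda+C_\delta$. After renaming $\delta$, with high probability

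$$\alpha D(\hat p\|p)\le T:=(1+\delta)\ln\ln\alpha+C_\delta\quad\text{whenever }|\lambda_1|,|\lambda_2|\le\Lambda.\tag{B6}$$

For such pairs, (13) follows from (8) and

$$\hat I(\sigma)\le\sum_{u,v}\hat p_{uv}\ln\frac{\hat p_{uv}}{p_{u\cdot}p_{\cdot v}}=D(\hat p\|p)+\sum_{u,v}\hat p_{uv}\ln(1+\epsilon h_{uv}).$$

Finally, suppose that one bias exceeds $\Lambda$ in modulus, and let $f$ be the frequency of that student's outer class. The information is at most the entropy of its output, so $\hat I\le f\ln(e/f)$. If $f\le e\alpha^{-2}$, this gives $\alpha\hat I\le C$.

Otherwise, move the bias to $\pm\Lambda$. The outer class then has frequency at least $f$ and probability $H(\Lambda)\le\alpha^{-5}$. Applying (B6) to this marginal gives $3\alpha f\ln\alpha\le T$. Hence $\alpha\hat I\le2\alpha f\ln\alpha\le T$, and (13) holds for all pairs. ∎
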